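# Weak convergence of particle swarm optimization by contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle swarm optimization moves each particle at random towards two attractors. Bruned, Mas and Wlodarczyk obtained a Central Limit Theorem for the average position of a particle when the attractors have distinct limits, and a log-normal limit when they coincide. We give short proofs of both results, each based on one contraction estimate. The first proof needs no law of large numbers for quadratic functionals of the path, and no bound on the path. The second needs no drift function and covers more parameters. The printed statement of the first result requires two corrections, one in the variance and one in the centering, and we show that both are needed.

## 1 Introduction

Particle swarm optimization (PSO), due to Eberhart and Kennedy (1995), minimizes a cost function $f:\mathbb R^d\to\mathbb R^+$ with a population of particles. Each particle is pulled towards the best point $p_n$ it has visited and the best point $g_n$ visited in its neighborhood.

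Work on the trajectory of one particle addresses two questions.

- *Stability.* Poli (2009) computed second moments for frozen attractors, and Cleghorn and Engelbrecht (2018) allowed the attractors to move. Herrmann, Erskine and Joyce (2015) described stability through a Lyapunov exponent.
- *Limit laws.* Bruned, Mas and Wlodarczyk (2018), cited below as BMW, obtained the two theorems studied here. Andriciuc, Popescu and Turturean (2026) showed that the stationary law of the position itself is not Gaussian.

We now fix the notation. Given $\omega,c_1,c_2>0$, the position $x_n\in\mathbb R^d$ satisfies, for $n\ge1$,
$$
x_{n+1}-x_n=\omega(x_n-x_{n-1})+c_1r_{1,n}\odot(p_n-x_n)+c_2r_{2,n}\odot(g_n-x_n),\tag{1}
$$
where $\odot$ is the coordinatewise product. Let $\mathcal F_n$ be the history of the swarm before the draw $r_n=(r_{1,n},r_{2,n})$. It determines $x_0,\dots,x_n$, $p_n$, $g_n$ and the earlier draws. The $2d$ coordinates of $r_n$ are uniform on $[0,1]$, independent of each other and of $\mathcal F_n$.

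Our aim is to remove the long computations from the proofs of BMW, which are the only earlier proofs we know.

When the attractors have distinct limits, BMW reduce the problem to a sum of martingale differences $u_n$. They then study the conditional covariances through coupled laws of large numbers for three quadratic functionals. We keep the reduction and observe that $u$ solves, up to a vanishing error, a linear equation $u=\eta+Tu$ with $\eta$ i.i.d. The usual stability condition says exactly that $T$ is a contraction. Hence $u$ is asymptotically stationary, and its variance is a geometric series. The expansion of the fixed point is the Volterra series known for bilinear time series (Giraitis, Robinson and Surgailis 2000; Giraitis and Surgailis 2002).

When the attractors coincide, BMW consider the Markov chain of ratios of successive errors. They find a small set and devote their appendix to a drift function. We use the same chain and a small set of the same form. We observe that this set is reached in one step, from every state, with probability bounded below. This gives Doeblin's condition and makes the drift function unnecessary.

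BMW also state a result on the swarm at a fixed step. It is a direct application of the i.i.d. Central Limit Theorem (CLT), and we do not revisit it.

Section 2 states and discusses the theorems, Section 3 concludes, and Section 4 contains the proofs. The Appendix gives a counterexample that the proofs do not use.

## 2 Main results

We write $\hookrightarrow$ for convergence in distribution and $\to_{\mathbb P}$ for convergence in probability. Set
$$
c=\frac{c_1+c_2}{2},\qquad \lambda=1+\omega-c,\qquad \varepsilon_{i,n}=r_{i,n}-\tfrac12,\qquad \beta_n=c_1\varepsilon_{1,n}+c_2\varepsilon_{2,n}.
$$

### 2.1 First case: distinct attractors ($p\neq g$)

Fix $p\ne g$ in $\mathbb R^d$. Let $\xi_n=\max\{|p_n-p|,|g_n-g|\}$ and
$$
\theta=\frac{c_1p+c_2g}{c_1+c_2},\qquad \theta_n=\frac{c_1p_n+c_2g_n}{c_1+c_2},\qquad \mathfrak L=c\,\frac{1-\omega}{1+\omega}\Big(1+\omega-\frac c2\Big).
$$
The assumptions of BMW are the following.

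$\mathbf A_1$: The particles, and hence $p_n$ and $g_n$, stay in a fixed compact set.

$\mathbf A_2$: $\sqrt n\,\xi_n\to_{\mathbb P}0$.

$\mathbf A_3$: $24\,\mathfrak L>c_1^2+c_2^2$.

In place of the first two, we only need:

$\mathbf A_0$: $\omega<1$, the variables $x_0$, $x_1$ and $\xi_n$ are square integrable, and $\mathbb E\xi_n^2\to0$.

**Theorem 1.** *Assume $\mathbf A_{1-3}$ or, more generally, $\mathbf A_0$ and $\mathbf A_3$. Set*
$$
\rho=\frac{c_1^2+c_2^2}{24\,\mathfrak L}\in(0,1),\qquad \mathfrak C=\frac1{24}\Big(\frac{c_1c_2}{c^2}\Big)^2\frac1{1-\rho},\qquad \Gamma=\mathfrak C\,\mathrm{diag}\big((p-g)^{\odot2}\big).
$$
*Then*
$$
\frac1{\sqrt N}\sum_{n=1}^N(x_n-\theta_n)\hookrightarrow\mathcal N(0,\Gamma).\tag{2}
$$
*Consequently*
$$
\sqrt N\Big(\frac1N\sum_{n=1}^Nx_n-\theta\Big)\hookrightarrow\mathcal N(0,\Gamma)\tag{3}
$$
*as soon as*
$$
\frac1{\sqrt N}\sum_{n=1}^N(\theta_n-\theta)\to_{\mathbb P}0.\tag{4}
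$$
*In particular, (3) holds if the convergence in $\mathbf A_2$ is almost sure or in $L^1$.*

**Discussion of the assumptions.** Apart from its weaker hypotheses, the statement differs from Theorem 1 of BMW in two places.

First, their constant $\mathfrak C$ has the factor $c_1c_2/c^2$ without the square. The two constants agree when $c_1=c_2$. Equation (10) below shows that the square is required otherwise.

Second, they state (3) under $\mathbf A_{1-3}$ alone. Their proof asserts that $N^{-1/2}\sum_{n\le N}R_n\to_{\mathbb P}0$, where
$$
R_n=c_1r_{1,n}\odot(p_n-p)+c_2r_{2,n}\odot(g_n-g).
$$
The variables $R_n-c(\theta_n-\theta)$ are martingale differences tending to $0$ in $L^2$, so this assertion is equivalent to (4). Thus (4) is exactly what their proof uses. It does not follow from a rate in probability: the Appendix gives an actual swarm for which $\mathbf A_{1-3}$ hold and (3) is false. Statement (2) is valid under $\mathbf A_{1-3}$ with nothing added.

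Another arXiv version of BMW takes $c_1=c_2$, centers at $\mathbb E\theta_n$, and assumes a partial-sum condition of the type (4). That version also follows at once from (2).

### 2.2 Second case: one stagnant attractor ($p=g$)

Here $d=1$. While $p_n=g_n=p$, equation (1) shows that the ratios $X_n=(x_n-p)/(x_{n-1}-p)$ satisfy
$$
X_{n+1}=\lambda-\beta_n-\frac{\omega}{X_n}.\tag{5}
$$
Since $\beta_n$ has a density, (5) defines a Markov kernel $P$ on $\mathbb R\setminus\{0\}$. The next assumption combines the stagnation and non-vanishing hypotheses of BMW.

$\mathbf B$: Almost surely, there is $p$ such that $p_n=g_n=p$ and $x_n\ne p$ for all large $n$.

**Theorem 2.** *Let $c>\sqrt\omega$. Then $P$ has a unique invariant law $\pi$. For the stationary chain $(Z_n)$, the quantities*
$$
\mu_x=\mathbb E\log|Z_0|,\qquad \sigma_x^2=\operatorname{Var}(\log|Z_0|)+2\sum_{k\ge1}\operatorname{Cov}(\log|Z_0|,\log|Z_k|)
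$$
*are finite, and the series converges absolutely. Under $\mathbf B$,*
$$
\frac1{\sqrt N}\big(\log|x_N-g_N|-N\mu_x\big)\hookrightarrow\mathcal N(0,\sigma_x^2).
$$

**Remark 1.** BMW take $c_1=c_2=c$ and assume $\omega<1<c$ together with $1+\omega-c<\omega/c<(1+c)/4$. The condition $\omega<1<c$ alone gives $c>\sqrt\omega$, so Theorem 2 contains their result. Both $p$ and the time at which stagnation begins may be random.

## 3 Conclusion

In each regime, one contraction produces a stationary sequence and shows that the particle approaches it. The contraction acts in $L^2$ in the first case and in total variation in the second. As in BMW, the convergence of the attractors is an assumption, and deriving it from properties of $f$ is a separate problem.

## 4 Derivations

We write $\|\cdot\|_2$ for the $L^2$ norm. The only CLT we use is the classical one of Billingsley (1961) and Ibragimov (1963):

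> **(BI)** If $(D_n)$ is a stationary ergodic sequence of square integrable martingale differences, then $N^{-1/2}\sum_{n=1}^ND_n\hookrightarrow\mathcal N(0,\operatorname{Cov}D_1)$.

The vector form follows from the scalar one by the Cramér–Wold device.

### 4.1 First case: distinct attractors

Assume $\mathbf A_0$ and $\mathbf A_3$. Remark 2 below checks that $\mathbf A_{1-3}$ imply $\mathbf A_0$. We first recall the variance formula for an autoregression of order two.

**Lemma 3.** *Let $h_0=0$, $h_1=1$ and $h_{k+1}=\lambda h_k-\omega h_{k-1}$. Then $h_k$ decays geometrically and $\sum_kh_k^2=1/(2\mathfrak L)$.*

*Proof.* Since $0<\omega<1$ and $\mathfrak L>0$, we have $|\lambda|<1+\omega$. So both roots of $t^2-\lambda t+\omega$ lie in the open unit disc, which gives the decay.

Let $A=\sum h_k^2$ and $B=\sum h_kh_{k+1}$. Multiplying the recursion by $h_k$, or squaring it, and summing over $k\ge1$ gives
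$$
(1+\omega)B=\lambda A,\qquad A-1=(\lambda^2+\omega^2)A-2\lambda\omega B.
$$
Hence $1/A=\frac{1-\omega}{1+\omega}\big((1+\omega)^2-\lambda^2\big)=2\mathfrak L$. ∎

We work with one coordinate until the last step. Adjoin fresh independent draws $r_n$ for $n\le0$ and add them to every $\mathcal F_n$ with $n\ge1$. For $n\le0$, put $\mathcal F_n=\sigma(r_j:j<n)$.

Let $\mathcal M$ be the Banach space of $L^2$-bounded martingale differences $(w_n)_{n\in\mathbb Z}$, with norm $\sup_n\|w_n\|_2$. Here $w_n$ is $\mathcal F_{n+1}$-measurable and $\mathbb E(w_n\mid\mathcal F_n)=0$. Define
$$
(Tw)_n=-\beta_n\sum_{k\ge1}h_kw_{n-k}.
$$
The sum has orthogonal terms and is $\mathcal F_n$-measurable, while $\beta_n$ is centered and independent of $\mathcal F_n$. So $Tw\in\mathcal M$ and, by Lemma 3,
$$
\|(Tw)_n\|_2^2=\sum_{k\ge1}\gamma_k\|w_{n-k}\|_2^2,\qquad \gamma_k=\frac{c_1^2+c_2^2}{12}\,h_k^2,\qquad \sum_{k\ge1}\gamma_k=\rho<1.\tag{6}
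$$
Thus $T$ is a contraction of $\mathcal M$.

**Proof of Theorem 1.**

**First step:** *the noise in (1) almost solves a fixed point equation.*

Put $z_n=x_n-\theta$. Let $u_n=0$ for $n\le0$, and
$$
u_n=c_1\varepsilon_{1,n}(p_n-x_n)+c_2\varepsilon_{2,n}(g_n-x_n)\qquad(n\ge1).
$$
These are martingale differences, square integrable by induction. Equation (1) reads
$$
z_{n+1}=\lambda z_n-\omega z_{n-1}+c(\theta_n-\theta)+u_n.\tag{7}
$$
Write $o(1)$ for a term tending to $0$ in $L^2$ as $n\to+\infty$. Solving (7) gives
$$
z_n=\sum_{k\ge1}h_ku_{n-k}+\Big[h_nz_1-\omega h_{n-1}z_0+c\sum_{k=1}^{n-1}h_k(\theta_{n-k}-\theta)\Big].\tag{8}
$$
The bracket is $o(1)$, because $h$ is summable and $\xi_n=o(1)$. By definition we also have $u_n=\eta_n-\beta_nz_n+o(1)$, where
$$
\eta_n=c_1\varepsilon_{1,n}(p-\theta)+c_2\varepsilon_{2,n}(g-\theta)=\frac{c_1c_2}{2c}(p-g)(\varepsilon_{1,n}-\varepsilon_{2,n}).
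$$
Inserting (8) yields
$$
u_n=\eta_n+(Tu)_n+o(1).\tag{9}
$$
The sum defining $(Tu)_n$ is finite, so (6) applies to it. Hence $m_N=\max_{n\le N}\|u_n\|_2$ satisfies $m_N\le C+\sqrt\rho\,m_N$ with $C$ independent of $N$. Therefore $u\in\mathcal M$, and $(x_n)$ is bounded in $L^2$ by (8).

**Second step:** *the exact solution is stationary, and $u$ approaches it.*

The equation $U=\eta+TU$ has the solution $U=\sum_{j\ge0}T^j\eta$ in $\mathcal M$. This series expresses $U_n$ as a fixed function of the i.i.d. draws $(r_n,r_{n-1},\dots)$. So $U$ is stationary and ergodic.

The variables $\eta_n$ and $(TU)_n$ are orthogonal, since $\sum_kh_kU_{n-k}$ is centered and independent of $\eta_n\beta_n$. By (6), $\mathbb EU_0^2=\mathbb E\eta_0^2+\rho\,\mathbb EU_0^2$, that is,
$$
\mathbb EU_0^2=\frac{(c_1c_2)^2(p-g)^2}{24\,c^2(1-\rho)}=c^2\,\mathfrak C\,(p-g)^2.\tag{10}
$$

By (9), $u_n-U_n=(T(u-U))_n+o(1)$. The finite number $\ell=\limsup_{n\to+\infty}\|u_n-U_n\|_2$ therefore satisfies $\ell^2\le\rho\,\ell^2$, by (6). Hence $\ell=0$.

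**Third step:** *summation.*

Summing (7) gives
$$
c\sum_{n=1}^N(x_n-\theta_n)=\sum_{n=1}^NU_n+\sum_{n=1}^N(u_n-U_n)-(x_{N+1}-x_1)+\omega(x_N-x_0).
$$
The last two terms are bounded in $L^2$. The terms $u_n-U_n$ are orthogonal and tend to $0$ in $L^2$, so their sum has norm $o(\sqrt N)$.

Now take all $d$ coordinates together. The vector $U_n$ is again a fixed function of $(r_n,r_{n-1},\dots)$. Its coordinates are independent, because they use disjoint families of draws. Its covariance is thus $c^2\Gamma$ by (10), and (BI) gives (2).

Adding (4) to (2) gives (3). Finally, if $\sqrt n\,\xi_n\to0$ almost surely or in $L^1$, then $N^{-1/2}\sum_{n\le N}\xi_n\to0$ in the same sense, and (4) holds. ∎

**Remark 2 ($\mathbf A_{1-3}$ imply $\mathbf A_0$).** The moment conditions follow from bounded convergence, and $\mathbf A_3$ excludes $\omega=1$. Suppose $\omega>1$. Label the roots $\zeta,\zeta'$ of $t^2-\lambda t+\omega$ so that $|\zeta|>1$, and take a coordinate in which $p\neq g$. By (7), the bounded variables $W_n=z_n-\zeta'z_{n-1}$ satisfy $W_{n+1}=\zeta W_n+c(\theta_n-\theta)+u_n$. Hence
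$$
\mathbb E|W_{n+1}|^2-\mathbb E|W_n|^2\ \ge\ \mathbb Eu_n^2-o(1)\ \ge\ \frac{\min(c_1,c_2)^2}{24}(p-g)^2-o(1),
$$
which contradicts boundedness.

### 4.2 Second case: one stagnant attractor

Let $d_{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

**Lemma 4.** *If $c>\sqrt\omega$, then $q=\mathbb P(|\beta_1|>\sqrt\omega)$ is positive, $P$ has a unique invariant law $\pi$, and every initial law $\nu$ satisfies*
$$
d_{TV}(\nu P^n,\pi)\le\delta_n:=(1-q^2)^{\lfloor n/2\rfloor}.
$$

*Proof.* The density $\kappa$ of $\beta_1$ is a triangle or a trapezoid. It is even, nonincreasing on $[0,\infty)$ and positive on $(-c,c)$, so $q>0$. The law $P(x,\cdot)$ has density $t\mapsto\kappa(t-\lambda+\omega/x)$. Let $\mathcal C=\{|x|>\sqrt\omega\}$.

- Among intervals of length $2\sqrt\omega$, the centered one has the largest mass under $\kappa$. Hence $P(x,\mathcal C)\ge q$ for **every** $x$.
- For $x\in\mathcal C$ we have $|\omega/x|<\sqrt\omega$. So the density of $P(x,\cdot)$ is at least $\kappa(|t-\lambda|+\sqrt\omega)$, a function that does not depend on $x$ and has integral $q$.

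All the laws $P^2(x,\cdot)$ therefore dominate one measure of mass $q^2$. It follows that $P^2$ contracts $d_{TV}$ by the factor $1-q^2$, and so has a unique fixed point $\pi$. Since $\pi P$ is also a fixed point, $\pi P=\pi$. The bound follows by iteration. ∎

The CLT under Doeblin's condition is classical (see Jones 2004). For completeness, the first step below derives it from (BI) by the method of Gordin and Lifšic (1978).

**Proof of Theorem 2.**

**First step:** *the stationary chain.*

The law $\pi=\pi P$ has density at most $\kappa(0)$, so $\mathbb P(|Z_0|\le1/t)=O(1/t)$ as $t\to\infty$. Since $|Z_1|\le|\lambda|+c+\omega/|Z_0|$, also $\mathbb P(|Z_1|\ge t)=O(1/t)$. Thus $\mu_x$ is finite, and $\varphi=\log|\cdot|-\mu_x$ is a centered element of $L^2(\pi)$.

The Cauchy–Schwarz inequality for the measure $|P^n(x,\cdot)-\pi|$ gives
$$
|P^n\varphi(x)|^2\le2\delta_n\big(P^n(\varphi^2)(x)+\pi(\varphi^2)\big).
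$$
Integrating against $\pi$, we get $\|P^n\varphi\|_2\le2\sqrt{\delta_n}\,\|\varphi\|_2$. So the series defining $\sigma_x^2$ converges absolutely, and $G=\sum_{n\ge0}P^n\varphi$ converges in $L^2(\pi)$. As $\varphi=G-PG$,
$$
\sum_{n=1}^N\varphi(Z_n)=\sum_{n=1}^N\big[G(Z_n)-PG(Z_{n-1})\big]+PG(Z_0)-PG(Z_N).
$$
The brackets are stationary martingale differences, ergodic because $\pi$ is unique. Their variance is
$$
\|G\|_2^2-\|PG\|_2^2=\langle\varphi,G+PG\rangle_{L^2(\pi)}=\sigma_x^2.
$$
By (BI), $N^{-1/2}\sum_{n\le N}\varphi(Z_n)\hookrightarrow\mathcal N(0,\sigma_x^2)$.

**Second step:** *the particle.*

Let $E_m$ be the event that $p_n=g_n=p_m\ne x_n$ for all $n\ge m-1$. By $\mathbf B$, $\mathbb P(E_m)\to1$.

Fix $m\ge2$. Put $X_m=(x_m-p_m)/(x_{m-1}-p_m)$, or $X_m=1$ if either difference vanishes, and define $X_n$ for $n>m$ by (5). Since $X_m$ is $\mathcal F_m$-measurable, this is a Markov chain with kernel $P$. On $E_m$, for $N>2m$,
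$$
\log|x_N-g_N|=\log|x_{2m}-p_m|+\sum_{n=2m+1}^N\log|X_n|.
$$
The first term is finite and does not depend on $N$. By Lemma 4, the laws of $(X_{2m+j})_{j\ge0}$ and $(Z_j)_{j\ge0}$ are within $\delta_m$ in total variation. For every Lipschitz $F:\mathbb R\to[0,1]$, the first step therefore gives
$$
\limsup_{N\to\infty}\left|\mathbb EF\Big(\frac{\log|x_N-g_N|-N\mu_x}{\sqrt N}\Big)-\int F\,d\mathcal N(0,\sigma_x^2)\right|\le\mathbb P(E_m^c)+\delta_m,
$$
whatever value is assigned to $\log0$. Letting $m\to\infty$ ends the proof. ∎

## Appendix: Assumptions $\mathbf A_{1-3}$ do not imply (3)

We build a swarm whose personal best makes rare but long excursions away from its limit.

Take $d=1$, $c_1=3/2$, $c_2=1/4$ and $\omega=b=10^{-4}$. Then $\mathfrak L>0.49$, so $\mathbf A_3$ holds. For $0<t\le b$ let $\psi(t)=t/\sqrt{\log(1/t)}$, which is increasing and at most $t$. Define
$$
f(0)=0,\qquad f(1+t)=f(1+b+\psi(t))=t\quad(0<t\le b),\qquad f=1\text{ elsewhere}.
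$$
BMW impose no regularity on $f$ in their Theorem 1. For $0<t\le b$,
$$
\{f\le t\}=\{0\}\cup I_t\cup J_t,\qquad I_t=(1,1+t],\qquad J_t=(1+b,1+b+\psi(t)].
$$
The swarm consists of two neighboring particles. One starts at rest at $0$ and never moves, so $g_n=g=0$. We follow the other, started at $x_0=x_1=1+b$. Put $p=1$ and $K=[1,1+2b]$.

**First step:** *an upper density bound, and $\mathbf A_1$.*

If $p_n\in K$, then $|p_n-x_n|$ or $|x_n|$ is at least $1/2$. By (1), the conditional density of $x_{n+1}$ given $\mathcal F_n$ is then at most $8$. In particular $x_{n+1}\neq0$ almost surely, so $p_{n+1}\in K$. By induction, both properties hold for all $n\ge1$.

Let $w_n=x_n-\omega x_{n-1}$ and $s=\frac32r_{1,n}+\frac14r_{2,n}\in[0,\frac74]$. Then
$$
w_{n+1}=(1-s)w_n+\tfrac32r_{1,n}p_n-s\,\omega x_{n-1}.
$$
If $|w_n|\le21$ and $|x_{n-1}|\le22$, then $|x_n|\le22$ and $|w_{n+1}|\le21|1-s|+3s\le21$. This proves $\mathbf A_1$ by induction.

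**Second step:** *a lower density bound, and $\mathbf A_2$.*

Call the time $n$ *free* if $|x_n-1|\ge1/32$. By the upper bound, $n+1$ is free with conditional probability at least $1/2$ given $\mathcal F_n$.

Suppose $n$ is free, $y\in K$ and $r_{2,n}\le10^{-3}$. The equation $x_{n+1}=y$ reads
$$
\frac32r_{1,n}=1+\frac{y-p_n-\omega(x_n-x_{n-1})+r_{2,n}x_n/4}{p_n-x_n}.
$$
In absolute value the numerator is at most $0.011$ and the denominator lies in $[0.031,24]$. So the solution $r_{1,n}$ lies in $(0,1)$. After a free time, the conditional density of the next position is therefore at least $a=10^{-3}/36$ on $K$.

Take $t=(\log n)^{1/4}/n$ with $n$ large. If the particle has visited $I_t$ but not $J_t$ by time $n$, then $p_n\in I_t$. Hence
$$
\mathbb P(\xi_n>t)\le(1-at/2)^{\lfloor(n-1)/2\rfloor}+8n\psi(t)\longrightarrow0,
$$
which proves $\mathbf A_2$.

**Third step:** *failure of (3).*

For large $n$, let $t_n=1/(16n)$ and
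$$
H_n=\{x_n\in J_{t_n},\ \text{and }x_j\notin I_{t_n}\text{ for all }j\le2n\}.
$$
This event occurs if the particle avoids $I_{t_n}$ up to time $n-2$, the time $n-1$ is free, $x_n\in J_{t_n}$, and the particle avoids $I_{t_n}$ for $n$ more steps. The successive conditional probabilities are at least $\frac12$, $\frac12$, $a\psi(t_n)$ and $\frac12$. Together with the upper density bound, this gives
$$
\frac a8\psi(t_n)\le\mathbb P(H_n)\le8\psi(t_n),\qquad \mathbb P(H_n\cap H_m)\le64\,\psi(t_n)\psi(t_m)\quad(n\ne m).
$$
Let $S_N$ be the sum of $\psi(t_n)$ over $N^{2/3}\le n\le N/2$. It is of order $\sqrt{\log N}$. By the Cauchy–Schwarz inequality, some $H_n$ in this range occurs with probability at least
$$
\frac{(aS_N/8)^2}{8S_N+64S_N^2}\longrightarrow\frac{a^2}{4096}>0.
$$
On $H_n$ we have $p_j>1+b$ for $n\le j\le2n$. Moreover $\theta_j-\theta=\frac67(p_j-1)\ge0$ for every $j$. So, with probability bounded away from zero,
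$$
\frac1{\sqrt N}\sum_{j=1}^N(\theta_j-\theta)\ge\frac67\,b\,N^{1/6}.
$$
In view of (2), the left-hand side of (3) is not even tight. ∎
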